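# A Cube Law for Outlier Features in Robust Convex Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering (RCC) adds a row-sparse component to convex clustering in order to absorb outlier features. We ask which wrong partitions those features can still make it return. The answer is governed by the cubes of the cluster sizes. For a partition $\pi$ of $n$ points, let $T(\pi)=(n^3-\sum_{B\in\pi}|B|^3)/3$. Take two noiseless clusters $\pi^*$ with $d$ informative features, and append $m$ arbitrary features. At an explicit tuning, the possible outputs are exactly the refinements $\pi$ of $\pi^*$ with $T(\pi)\le(1+m/d)T(\pi^*)$. No tuning improves this factor, even one chosen after seeing the data. For arbitrary clean data, $d/n$ outlier features can prevent exact recovery, and Gaussian weights do not change this order. We also find the best tolerance attainable by any symmetric convex row penalty. For two equal clusters it is $m/d=1/4$, against $(n-2)/n^2$ for the group lasso. The proofs rest on a sharp inequality between fragmentation and the k-means cost, which also holds for ordinary convex clustering.**

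## I. Introduction

Convex clustering gives each data point its own centroid and penalizes the distances between centroids [5], [12]. Its loss is quadratic, so one feature of large magnitude can dictate the result. Wang, Gong, Chang, Huang and Zhou [18] introduced RCC to deal with such features. RCC fits the data by a clustering component $P$ plus a robust component $Q$, whose rows carry a group lasso penalty.

The theorem of [18] bounds the error in the sum $P+Q$. The clusters, however, are read from $P$ alone, and that bound does not control them. The group lasso does limit the influence of every feature, however large its entries. This suggests a question: *which partitions can $m$ outlier features make RCC return?*

The mechanism behind our answer is a budget. RCC allows each feature a residual of Euclidean norm at most $\beta$. At fusion parameter $\alpha$, keeping the blocks of a partition $\pi$ apart takes a total squared residual of at least $\alpha^2T(\pi)$. The $d$ clean features must pay for the true partition, so $\beta^2$ must be at least $\alpha^2T(\pi^*)/d$. Each outlier feature then has the same allowance, and can spend it on any refinement. Separating two large clusters costs order $n^3$, while detaching one point costs only order $n^2$. Tolerance for exact recovery therefore *decreases* as the sample grows. We prove this law with its exact constant, extend it to noisy data and more clusters, and show that a different row penalty removes the dependence on $n$.

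Section II reviews earlier work. Section III sets up the model and its optimality conditions. Section IV states the results, Section V evaluates them in an example, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Convex clustering

Panahi *et al.* [11] and Sun, Toh and Yuan [16] proved exact recovery under conditions on cluster diameters. Chiquet, Gutierrez and Rigaill [1] characterized the clusters for uniform weights. Jiang, Vavasis and Zhai [6] applied that characterization to Gaussian mixtures. Dunlap and Mourrat [3] extended it to measures, and we use their term *cohesive*. Proposition 1 below adapts the characterization to RCC.

Nguyen and Mamitsuka [10] showed that a cluster $B$ lies within distance $\alpha(|B|-1)$ of its mean, with equality for a single displaced point. They also observed that equally spaced collinear points fuse all at once. Our outlier features interpolate between these two configurations. Rosen and Xu [14] bound centroid error for general weights.

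Theorem 1 differs from these results in that it bounds how far a cluster can fragment, using only its variance and with the optimal constant. Its proof tests the optimality conditions against spatial ranks, a standard tool of multivariate statistics [9].

### B. Robustness and feature selection

The closest result is due to Liu, Sun and Tan [7]. They proved that convex clustering with an entrywise Huber loss, suitably tuned, has breakdown point at least $1/2$. Their result concerns corrupted *samples* and guarantees *bounded centroids*. Ours concerns corrupted features and determines the partition.

Quan and Chen [13] place an entrywise lasso on an outlier matrix, and the optimal penalty in Theorem 6 is a centered version of theirs. The passage from outlier variables to Huber losses is classical; see [15]. De *et al.* [2] give centroid error bounds for a median-of-means variant, and sparse convex clustering [17] penalizes the features of $P$ itself. Hennig [4] studied the breakdown of partitions under added points. We know of no earlier description of the partitions attainable under feature contamination, or of the optimal row penalty.

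## III. Outlier Features in Robust Convex Clustering

### A. The contamination model

The clean data $X\in\mathbb R^{d\times n}$ have a true partition $\pi^*=\{C_1,\dots,C_K\}$, with $K\ge2$ and sizes $2\le n_1\le\dots\le n_K$. We observe the matrix $Z$ obtained by stacking $X$ on an arbitrary $Y\in\mathbb R^{m\times n}$, where $m\ge1$. We call $X$ *noiseless* if $X_i=c_a$ for all $i\in C_a$, with distinct centers $c_a$.

Subscripts index columns and superscripts index rows. The two row blocks of a matrix $P$ are $P^X$ and $P^Y$, and $\bar P_C$ is the mean of its columns in $C$. Unmarked norms are Euclidean or Frobenius. The *scale* $s_k$ of feature $k$ is the norm of $Z^k$ after centering.

For a tuning $\alpha,\beta>0$, RCC with uniform weights solves

$$\min_{P,Q}\ \tfrac12\|Z-P-Q\|^2+\alpha\,\Omega(P)+\beta\sum_k\|Q^k\|,\qquad \Omega(P)=\sum_{i<j}\|P_i-P_j\|. \tag{1}$$

We write $\Omega_C$ for the sum over pairs in $C$. An *output* is the partition into equal columns of $P$ at some minimizer. Feature $k$ is *flagged* if $Q^k\ne0$. A partition is *pure* if it refines $\pi^*$. A tuning is *safe* if all outputs, for all $Y$, are pure.

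For a partition $\pi$ of a set $C$, put

$$T(\pi)=\tfrac13\Big(|C|^3-\sum_{B\in\pi}|B|^3\Big),\qquad T^*=T(\pi^*).$$

Splitting a block into parts of sizes $a$ and $b$ raises $T$ by $ab(a+b)$. Hence $T$ is an integer and increases under refinement. The number of pairs separated by $\pi$ is $N(\pi)=\frac12(|C|^2-\sum|B|^2)$. Since $\sum|B|^3\le|C|\sum|B|^2$,

$$|C|\,N(\pi)\le\tfrac32T(\pi). \tag{2}$$

### B. Optimality conditions

Let $R=Z-P-Q$. By strict convexity of the loss, all minimizers have the same $R$. A pair $(P,Q)$ is optimal exactly when it satisfies the following two conditions.

**The condition on $P$.** There are subgradients $\theta_{ij}=-\theta_{ji}$ of the norm at $P_i-P_j$ such that

$$R_i=\alpha\sum_j\theta_{ij}. \tag{3}$$

Thus $\|\theta_{ij}\|\le1$, and $\theta_{ij}=\operatorname{sgn}(P_i-P_j)$ when $P_i\ne P_j$. Here $\operatorname{sgn}x=x/\|x\|$ and $\operatorname{sgn}0=0$.

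**The condition on $Q$.** Each row of $Q$ is obtained by soft thresholding, so

$$R=\Lambda(Z-P),\qquad\Lambda=\operatorname{diag}(\lambda_k),\qquad\lambda_k=\min\{1,\beta/\|Z^k-P^k\|\}. \tag{4}$$

After $Q$ is eliminated, the loss of row $k$ is a strictly increasing function of $\|Z^k-P^k\|$. Replacing $P^k$ by the constant mean of $Z^k$ cannot increase $\Omega$. Every minimizer therefore satisfies

$$\|Z^k-P^k\|\le s_k,\qquad\|R^k\|\le\min\{s_k,\beta\}\le\lambda_ks_k. \tag{5}$$

In particular, a feature with $s_k\le\beta$ is never flagged. For $\beta\ge\max_ks_k$, Eq. (1) is ordinary convex clustering.

### C. RCC as convex clustering of rescaled data

A set $C$ is *$\alpha$-cohesive* for a matrix $U$ if $U_i-\bar U_C=\alpha\sum_{j\in C}\vartheta_{ij}$ on $C$, for some antisymmetric family with $\|\vartheta_{ij}\|\le1$. Cohesion survives deleting rows of $U$ and increasing $\alpha$. It implies

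$$\sum_{i\in C}\langle U_i-\bar U_C,V_i\rangle\le\alpha\,\Omega_C(V)\quad\text{for every }V. \tag{6}$$

Taking $V$ constant on a nonempty proper subset $A$ of $C$ and zero elsewhere gives

$$\|\bar U_A-\bar U_{C\setminus A}\|\le\alpha|C|. \tag{7}$$

**Proposition 1.** *At any minimizer of Eq. (1), every block of the output is $\alpha$-cohesive for $\Lambda Z$, and every $\alpha$-cohesive set for $\Lambda Z$ lies in one block.*

So the output is the ordinary convex clustering of $\Lambda Z$. By Eq. (5), a flagged feature still takes part in this clustering, with scale at least $\beta$.

## IV. Theoretical Analysis

We begin with an upper bound that needs no assumption on the data. For a partition $\sigma$, let $S_k(\sigma)$ be the within-block sum of squares of feature $k$. We write $\wedge$ for the common refinement.

**Theorem 1.** *For every $Z$, every partition $\sigma$ and every output $\hat\pi$,*

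$$T(\hat\pi\wedge\sigma)-T(\sigma)\le\frac1{\alpha^2}\sum_k\min\{S_k(\sigma),\beta^2\}. \tag{8}$$

For ordinary convex clustering, the sum on the right is the k-means cost of $\sigma$. For noiseless $X$ and $\sigma=\pi^*$, it is at most $m\beta^2$.

The next construction shows that the constant is optimal. Let $\pi$ strictly refine $\pi^*$, and order the blocks of $\pi$ inside each true cluster. For $i\in C_a$, let $h_i$ be the number of points of $C_a$ in earlier blocks minus the number in later blocks. Let $Y(\pi,s)$ have all $m$ rows equal to $s\,h/\|h\|$.

**Theorem 2.** *Let $X$ be arbitrary, $Y=Y(\pi,s)$ and $J=T(\pi)-T^*$.*

*(a) If $m\min\{s,\beta\}^2>\alpha^2J$, every pure output refines $\pi$. If $X$ is also noiseless, every pure output equals $\pi$.*

*(b) Suppose that $T(\pi)<(1+m/d)T^*$ and $s\ge\max_{k\le d}s_k$, with $s>0$. Then $\pi^*$ is not an output at any tuning. If $X$ is noiseless, no pure partition other than $\pi$ is an output at any tuning.*

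In (b), a single $Y$ works against all tunings, and its features need be no larger than the clean ones. The next theorem shows that the factor $1+m/d$ is exact. For more than two clusters it uses the coherence

$$\mu=\frac d{N(\pi^*)}\max_{k\le d}\sum_{a<b}n_an_b\frac{(c_a^k-c_b^k)^2}{\|c_a-c_b\|^2}\in[1,d],$$

which equals $1$ when all features contribute equally to the separation.

**Theorem 3 (cube law).** *Let $X$ be noiseless.*

*(a) Let $K=2$, with centers that differ in every feature. Choose $\beta\le\min_{k\le d}s_k$ and $\alpha$ with $T^*<d\beta^2/\alpha^2<T^*+1/m$. As $Y$ varies, the outputs are exactly the pure partitions $\pi$ with*

$$T(\pi)\le\Big(1+\frac md\Big)T^*. \tag{9}$$

*Each of them is the only output for some $Y$ with no flagged rows.*

*(b) For any $K$, fix $\gamma>3\mu T^*/(2d)$ and set $\beta=\alpha\sqrt\gamma$. For all sufficiently small $\alpha$, the tuning is safe and every output satisfies $T(\hat\pi)\le T^*+m\gamma$.*

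Thus, for any number of clusters, the increment $(m/d)T^*$ in Theorem 2(b) is optimal up to the factor $3\mu/2$.

**Corollary 1.**

*(a) In the setting of Theorem 3(a), one tuning recovers $\pi^*$ for every $Y$ if $m/d<(n_1-1)/(nn_2)$. If $m/d>(n_1-1)/(nn_2)$, one $Y$ prevents recovery at every tuning.*

*(b) For any $X$ and any $K$, if $m\ge d/n$, one $Y$ prevents recovery at every tuning.*

*(c) For $K$ equal noiseless clusters, if $m/(d+m)\ge1/K^2$, there is a $Y$ for which every output, at every tuning, either mixes true clusters or consists of $n$ singletons.*

The upper bound is stable under noise in the clean features.

**Theorem 4.** *Let all clean features have scale $s>0$. Suppose that ordinary convex clustering of $X$ returns $\pi^*$ at both $\alpha_0$ and $\alpha$, where $\alpha^2>\frac32\alpha_0^2$. Then the tuning $(\alpha,\beta=s)$ is safe, and every output satisfies*

$$T(\hat\pi)-T^*\le\frac{ms^2}{\alpha^2-\frac32\alpha_0^2}.$$

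For $K=2$, let $\Delta$ be the difference of the cluster means of $X$. By Eq. (7) and Proposition 1, we may take $\alpha$ arbitrarily close to $\|\Delta\|/n$. The bound then tends to

$$\frac{(m/d)\,T^*}{\kappa\,(1-\frac32\eta^2)},\qquad\kappa=\frac{n_1n_2\|\Delta\|^2}{nds^2},\qquad\eta=\frac{n\alpha_0}{\|\Delta\|}.$$

Here $\kappa$ is the share of variance that lies between the clusters. As the noise vanishes, $\kappa\to1$ and we may let $\eta\to0$, which recovers Eq. (9).

The cluster quality experiments of [18] use Gaussian weights in the fusion penalty. The $d/n$ obstruction applies to these weights too.

**Theorem 5.** *Let $X$ be arbitrary, $n_1\ge3$ and $m>3d/(2n)$. There is one $Y$ such that, for all $\alpha,\beta>0$ and every positive nonincreasing function $\varphi$, RCC with weights $w_{ij}=\varphi(\|Z_i-Z_j\|)$ does not output $\pi^*$.*

Finally, we ask how much a different convex objective can achieve. Keep uniform weights and use the $\ell_p$ norm in $\Omega$, with $1<p\le\infty$ and $1/p+1/q=1$. Replace $\beta\|Q^k\|$ by $\rho(Q^k)$, where $\rho:\mathbb R^n\to[0,\infty)$ is convex, invariant under permutations, and zero at the origin. We say that $(\rho,\alpha)$ *succeeds* if, for every $Y$, minimizers exist and all of them give $\pi^*$.

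**Theorem 6.** *Let $X$ be as in Theorem 3(a).*

*(a) If $m/d<(n_1/n)^q$, the penalty $\rho(x)=\frac\beta2\sum_i|x_i-\bar x|$ succeeds for suitable $\alpha,\beta$.*

*(b) If $m/d>(n_1/n)^q$ and $n$ divides $n_1^2$, no pair $(\rho,\alpha)$ succeeds.*

For equal clusters, the divisibility condition says that $4$ divides $n$.

## V. Example

Consider two equal noiseless clusters with $d=100$ informative features. Table I gives the least $m$ for which each outcome satisfies Eq. (9). The entries are computed from the formula and involve no simulation. Below the listed value, the tuning of Theorem 3(a) excludes the outcome. At the listed value, Theorem 2(b) applies, so for one $Y$ every tuning either returns that outcome or mixes the clusters.

TABLE I. OUTLIER FEATURES NEEDED FOR EACH OUTCOME.

| Outcome | $n=12$ | $n=40$ | $n=100$ |
|---|---|---|---|
| One point detached | 7 | 3 | 1 |
| One cluster halved | 13 | 13 | 13 |
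| All points singletons | 33 | 34 | 34 |

On the same data, the penalty of Theorem 6 recovers both clusters exactly, at every sample size, for $m\le24$ when $p=2$ and for $m\le49$ when $p=\infty$.

## VI. Conclusion

The worst-case damage that outlier features do to RCC is measured by the sum of the cubes of the cluster sizes. The group lasso lets a feature concentrate its whole influence on one point, which limits exact recovery to order $d/n$ outlier features. A centered entrywise penalty prevents this and is optimal among symmetric convex row penalties for two noiseless clusters. We have not determined the exact constant for three or more clusters, and Theorem 5 does not cover nearest-neighbor weights.

## Reference

[1] J. Chiquet, P. Gutierrez, and G. Rigaill. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.*, 2017.

[2] S. De, K. Chowdhury, B. Mandal, S. Ghosh, S. Das, D. Paul, and S. Chakraborty. Convex clustering redefined: Robust learning with the median of means estimator. arXiv:2511.14784, 2025.

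[3] A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *JMLR*, 25, 2024.

[4] C. Hennig. Dissolution point and isolation robustness: Robustness criteria for general cluster analysis methods. *J. Multivariate Anal.*, 2008.

[5] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[6] T. Jiang, S. Vavasis, and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *JMLR*, 21, 2020.

[7] C. Liu, Q. Sun, and K. M. Tan. Robust convex clustering: How does the fusion penalty enhance robustness? arXiv:1906.09581, 2019. Later revised as *Resistant convex clustering*.

[8] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

[9] J. Möttönen and H. Oja. Multivariate spatial sign and rank methods. *J. Nonparametr. Statist.*, 1995.

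[10] C. H. Nguyen and H. Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

[11] A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In *ICML*, 2017.

[12] K. Pelckmans, J. De Brabanter, J. Suykens, and B. De Moor. Convex clustering shrinkage. In *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

[13] Z. Quan and S. Chen. Robust convex clustering. *Soft Computing*, 2020.

[14] S. Rosen and J. Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673, 2026.

[15] Y. She and A. B. Owen. Outlier detection using nonconvex penalized regression. *JASA*, 2011.

[16] D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *JMLR*, 22, 2021.

[17] B. Wang, Y. Zhang, W. W. Sun, and Y. Fang. Sparse convex clustering. *J. Comput. Graph. Statist.*, 2018.

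[18] Q. Wang, P. Gong, S. Chang, T. S. Huang, and J. Zhou. Robust convex clustering analysis. In *ICDM*, 2016.

## Appendix

We first prove three inequalities for subgradients of the fusion penalty.

**Lemma 1.** *Let $G_i=\sum_j\theta_{ij}$, where $\theta_{ij}=-\theta_{ji}$ is a subgradient of the norm at $V_i-V_j$. Fix a set $C$, let $\tau$ be its partition into equal columns of $V$, and put $g_i=\sum_{j\in C}\operatorname{sgn}(V_i-V_j)$ for $i\in C$. Then:*

*(i) $\sum_{i\in C}\langle G_i,V_i-\bar V_C\rangle\ge\Omega_C(V)$. This holds for any norm in $\Omega$.*

*(ii) $\sum_{i\in C}\langle G_i,g_i\rangle\ge\|g\|^2$.*

*(iii) $\|g\|^2\ge T(\tau)$, with equality if $V$ has one row.*

*Proof.* (i) Pairs inside $C$ contribute $\Omega_C(V)$. For $l\notin C$, the subgradient inequality gives

$$\langle\theta_{il},V_i-\bar V_C\rangle\ge\|V_i-V_l\|-\|\bar V_C-V_l\|.$$

The sum of the right side over $i\in C$ is nonnegative by convexity.

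(ii) Write $u_{ij}=\operatorname{sgn}(V_i-V_j)$. Pairs in different blocks of $\tau$ contribute $\|g\|^2$. Pairs in the same block contribute zero, because $g$ is constant on blocks and $\theta$ is antisymmetric. Each $l\notin C$ contributes

$$\sum_{i\in C}\langle\theta_{il},g_i\rangle=\sum_{i<j\in C}\langle\theta_{il}-\theta_{jl},u_{ij}\rangle\ge0,$$

by monotonicity of the subdifferential of $x\mapsto\|x-V_l\|$.

(iii) Expanding and symmetrizing over ordered triples,

$$\|g\|^2=\tfrac13\sum_{i,j,l\in C}\big(\langle u_{ij},u_{il}\rangle+\langle u_{jl},u_{ji}\rangle+\langle u_{li},u_{lj}\rangle\big).$$

The summand is $0$ if $V_i,V_j,V_l$ all coincide, and $1$ if exactly two do. Otherwise it is the sum of the cosines of the angles $\phi_1,\phi_2,\phi_3$ of a triangle. That sum equals $1+4\prod_r\sin(\phi_r/2)\ge1$, with equality for collinear points. Exactly $3T(\tau)$ ordered triples do not lie in a single block. □

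*Proof of Proposition 1.* Let $B$ be a block. For $l\notin B$, the vector $\theta_{il}$ is the same for all $i\in B$. Subtracting means over $B$ in Eqs. (3) and (4) gives $\Lambda(Z_i-\bar Z_B)=\alpha\sum_{j\in B}\theta_{ij}$. So $B$ is cohesive.

Conversely, let $C$ be cohesive for $\Lambda Z$. By Lemma 1(i), Eq. (4) and Eq. (6),

$$\alpha\Omega_C(P)\le\sum_{i\in C}\langle R_i,P_i-\bar P_C\rangle\le\alpha\Omega_C(P)-\sum_{i\in C}\|\Lambda^{1/2}(P_i-\bar P_C)\|^2.$$

Every $\lambda_k$ is positive, so $P$ is constant on $C$. □

*Proof of Theorem 1.* Fix $C\in\sigma$ and define $g$ as in Lemma 1, with $V=P$. Each row of $g$ sums to zero. Also $\sum_{i\in C}P_i^kg_i^k=\sum_{i<j\in C}(P_i^k-P_j^k)u_{ij}^k\ge0$. Hence Eq. (4) gives

$$\sum_{i\in C}R_i^kg_i^k\le\lambda_k\sum_{i\in C}(Z_i^k-\bar Z_C^k)g_i^k. \tag{10}$$

If $S_k(\sigma)\le\beta^2$, put $A_{kC}=\sum_{i\in C}(Z_i^k-\bar Z_C^k)^2$. Otherwise put $A_{kC}=\sum_{i\in C}(R_i^k)^2$. In both cases the left side of Eq. (10) is at most $A_{kC}^{1/2}\|g^k\|$, and $\sum_CA_{kC}\le\min\{S_k(\sigma),\beta^2\}$.

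Lemma 1(ii) and Cauchy–Schwarz give $\alpha\|g\|^2\le(\sum_kA_{kC})^{1/2}\|g\|$. By Lemma 1(iii), $\alpha^2T(\hat\pi|_C)\le\sum_kA_{kC}$. Now sum over $C$ and use $\sum_CT(\hat\pi|_C)=T(\hat\pi\wedge\sigma)-T(\sigma)$. □

Next we analyze the outlier features $Y(\pi,s)$.

*Proof of Theorem 2.* Within each $C_a$, the vector $h$ increases strictly from block to block, so

$$h_i=\sum_{j\in C_a}\operatorname{sgn}(h_i-h_j). \tag{11}$$

Thus $h$ sums to zero on each true cluster, and $\|h\|^2=J$ by Lemma 1(iii). Put $t=\min\{s,\beta\}$. At any minimizer, the outlier part of column $i$ of $\Lambda Z$ is $h_iv$ for some $v\in\mathbb R^m$. By Eq. (5),

$$\|v\|^2\ge mt^2/J. \tag{12}$$

We claim that if $\|v\|>\alpha$, then $h$ is constant on every output block $B$ contained in some $C_a$. By Eq. (11), the restriction of $h$ to $C_a$ is a subgradient of $\Omega_{C_a}$ at itself. Apply Lemma 1(i) to it, and then Eq. (6) with $V_i=(0,h_iv/\|v\|)$. This gives

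$$\|v\|\,\Omega_B(h)\le\|v\|\sum_{i\in B}h_i(h_i-\bar h_B)\le\alpha\,\Omega_B(h).$$

So $\Omega_B(h)=0$, as claimed.

A pure output with $\|v\|>\alpha$ therefore refines $\pi$. If $X$ is noiseless, each block of $\pi$ consists of identical columns and is cohesive, so such an output equals $\pi$. Together with Eq. (12), this proves (a).

For (b), suppose that $\pi^*$ is an output. Each outlier row $Z^k$ is then orthogonal to $P^k$, so $\|Z^k-P^k\|^2=s^2+\|P^k\|^2$. Eq. (5) forces $P^Y=0$. Apply Lemma 1 to $P$ and the set of all points. Since $g^Y=0$, we obtain $\alpha\|g\|^2\le\|R^X\|\|g\|$, and hence

$$\alpha^2T^*\le\|R^X\|^2\le dt^2.$$

As $J<(m/d)T^*$, this gives $mt^2>\alpha^2J$. By (a), $\pi^*$ refines $\pi$, a contradiction.

Finally, let $X$ be noiseless and consider a pure output. If $\|v\|\le\alpha$, Eq. (11) shows that each $C_a$ is cohesive for $\Lambda Z$. The output would then be $\pi^*$, which we have excluded. So $\|v\|>\alpha$, and the output is $\pi$. □

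*Proof of Theorem 3.* (a) Here $T^*=nn_1n_2$ and $s_k=|c_1^k-c_2^k|\sqrt{n_1n_2/n}$. By Eq. (5), the two centers in the clean part of $\Lambda Z$ are at distance at least

$$\beta\sqrt{dn/(n_1n_2)}>\alpha n.$$

By Eq. (7), no cohesive set meets both clusters. The tuning is therefore safe.

Theorem 1 gives $d\,(T(\hat\pi)-T^*)\le dm\beta^2/\alpha^2<mT^*+1$. Since $T$ is an integer, Eq. (9) follows.

Conversely, a strict refinement $\pi$ satisfying Eq. (9) has $\alpha^2(T(\pi)-T^*)<m\beta^2$. By Theorem 2(a), it is the only output for $Y(\pi,\beta)$. By Eq. (5), no row of this $Y$ is flagged. For $Y=0$, safety and Theorem 1 show that $\pi^*$ is the only output.

(b) Consider Eq. (1) with the extra constraint $Q^X=0$. A minimizer still satisfies Eq. (3), and $R^X=X-P^X$. Hence $\|X_i-P_i^X\|\le\alpha n$. For small $\alpha$, for $i\in C_a$ and $j\in C_b$ with $a\ne b$, and for $k\le d$, it follows that

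$$|\theta_{ij}^k|\le\frac{|c_a^k-c_b^k|+2\alpha n}{\|c_a-c_b\|-2\alpha n}.$$

This bound does not depend on $Y$.

By Eq. (3), $\|R^k\|^2=\alpha\sum_{i<j}\theta_{ij}^k(R_i^k-R_j^k)$. A pair within a true cluster contributes $-\alpha\theta_{ij}^k(P_i^k-P_j^k)\le0$. Apply Cauchy–Schwarz to the other pairs, using $\sum_{i<j}(R_i^k-R_j^k)^2\le n\|R^k\|^2$. As $\alpha\to0$, uniformly in $Y$,

$$\|R^k\|^2\le\alpha^2\big(\mu\,nN(\pi^*)/d+o(1)\big).$$

By Eq. (2), this is less than $\beta^2$ for small $\alpha$. The constrained minimizer then satisfies all optimality conditions of Eq. (1). Since $R$ is unique and $\|R^k\|<\beta$ on clean rows, every minimizer has $Q^X=0$ and the same $P^X$. The bound $\|X_i-P_i^X\|\le\alpha n$ gives safety, and Theorem 1 gives the rest. □

*Proof of Corollary 1.* The smallest value of $T(\pi)-T^*$ over strict refinements is $n_1(n_1-1)$, attained by detaching one point of $C_1$. Part (a) follows from Theorems 3(a) and 2(b). For (b), use $T^*\ge nn_1(n-n_1)>nn_1(n_1-1)$ in Theorem 2(b). For (c), we have $T^*=(1-K^{-2})n^3/3$, so $(1+m/d)T^*\ge n^3/3$. The partition into singletons has $T=(n^3-n)/3$, so Theorem 2(b) applies to it. □

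*Proof of Theorem 4.* By Eq. (5), $\lambda_k=1$ on clean rows. Each output block is therefore $\alpha$-cohesive for $X$. By Proposition 1 applied to $X$ alone, it lies in a true cluster. This proves safety.

Fix a true cluster $C$ and take $g$ as in the proof of Theorem 1. Let $R_C^Y$ consist of the columns of $R^Y$ in $C$. Since $C$ is $\alpha_0$-cohesive for $X$, Lemma 1(ii), Eq. (10) and Eq. (6) give

$$\alpha\|g\|^2\le\alpha_0\,\Omega_C(g^X)+\|R_C^Y\|\,\|g^Y\|.$$

Only pairs separated by $\hat\pi$ contribute to $\Omega_C(g^X)$. By Cauchy–Schwarz, Eq. (2) and Lemma 1(iii),

$$\Omega_C(g^X)^2\le N(\hat\pi|_C)\,|C|\,\|g^X\|^2\le\tfrac32\|g\|^2\|g^X\|^2.$$

Another application of Cauchy–Schwarz yields $\alpha^2\|g\|^2\le\frac32\alpha_0^2\|g\|^2+\|R_C^Y\|^2$. Now use Lemma 1(iii), sum over $C$, and note that $\|R^Y\|^2\le ms^2$. □

For weighted RCC, Eq. (3) becomes $R_i=\alpha\sum_jw_{ij}\theta_{ij}$, while Eqs. (4) and (5) are unchanged.

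*Proof of Theorem 5.* Fix $i\in C_1$ and let $y=e_i-\mathbf 1_{C_1}/n_1$. Let every row of $Y$ be $sy/\|y\|$. Since $1-1/n_1>1/n_1$, we can choose $s\ge\max_{k\le d}s_k$ so large that every distance from $Z_i$ to another point exceeds every distance among the other points.

Fix $\alpha,\beta,\varphi$ and put $t=\min\{s,\beta\}$. Let $\omega>0$ be the least weight of a pair not containing $i$. Then $w_{ij}\le\omega$ for all $j\ne i$.

Suppose that $\pi^*$ is an output. As in Theorem 2(b), $P^Y=0$. Each outlier row of $R$ is then $ty/\|y\|$, and $\theta_{ij}^Y=0$ for $j\notin C_1$. The optimality condition at column $i$ gives $t\sqrt{m(1-1/n_1)}\le\alpha\omega(n_1-1)$, that is,

$$mt^2\le\alpha^2\omega^2n_1(n_1-1). \tag{13}$$

Let $\delta>0$ be the diameter of the columns of $P$, and project them onto a direction attaining it. Every threshold between the extreme projections separates two nonempty unions of clusters, and hence at least $n_1(n-n_1)$ pairs. Integrating over thresholds gives $\Omega(P)\ge n_1(n-n_1)\delta$. Writing $\tilde P$ for $P$ with centered rows,

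$$n\|\tilde P\|^2=\sum_{j<l}\|P_j-P_l\|^2\le\delta\,\Omega(P)\le\frac{\Omega(P)^2}{n_1(n-n_1)}.$$

Pairs containing $i$ account for at most a fraction $1/n_1$ of $\Omega(P)$. The rows of $R$ sum to zero, so

$$\alpha\omega(1-1/n_1)\,\Omega(P)\le\alpha\sum_{j<l}w_{jl}\|P_j-P_l\|=\langle R^X,\tilde P^X\rangle\le\sqrt d\,t\,\|\tilde P\|.$$

Hence $dt^2\ge\alpha^2\omega^2(1-1/n_1)^2nn_1(n-n_1)$. Combining this with Eq. (13),

$$\frac md\le\frac1n\cdot\frac{n_1}{n_1-1}\cdot\frac{n_1}{n-n_1}\le\frac3{2n},$$

which contradicts the hypothesis. □

For the last proof we eliminate $Q$. The loss of each row becomes the Moreau envelope $L(e)=\min_x\{\frac12\|e-x\|^2+\rho(x)\}$. It is convex and differentiable. If $\rho$ is the support function of a closed convex set, $\nabla L$ is the projection onto that set [8]. In our setting $L$ is also permutation invariant, with $L\ge0=L(0)$. Optimality is Eq. (3), with $R^k=\nabla L(Z^k-P^k)$ and subgradients of the $\ell_p$ norm.

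*Proof of Theorem 6.* (a) Choose $0<\beta\le\min_k|c_1^k-c_2^k|$ and

$$\beta m^{1/q}/n_1<\alpha<\beta d^{1/q}/n.$$

The penalty is the support function of $D=\{r:\sum_ir_i=0,\ \max r-\min r\le\beta\}$. The objective is invariant under adding constants to rows of $P$ and is coercive on centered matrices, so minimizers exist.

Apply monotonicity of $\nabla L$ to a vector $e$ and the vector obtained by exchanging $e_i$ and $e_j$. For $r=\nabla L(e)$, this gives $(r_i-r_j)(e_i-e_j)\ge0$. Hence $(R_i^k-R_j^k)(P_i^k-P_j^k)\le0$ whenever $k$ is clean and $i,j$ lie in a true cluster $C$. On the outlier rows, $\|R_i^Y-R_j^Y\|_q\le\beta m^{1/q}$. By Lemma 1(i) and Hölder's inequality,

$$\alpha\Omega_C(P)\le\frac1{|C|}\sum_{i<j\in C}\langle R_i-R_j,P_i-P_j\rangle\le\frac{\beta m^{1/q}}{n_1}\,\Omega_C(P).$$

Thus $P$ is constant on each true cluster.

Suppose that all columns of $P$ are equal. Each clean row of $R$ is then the projection of $X^k$ onto $D$. By symmetry it is constant on each cluster, so it has sum zero and gap $\beta$. Therefore

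$$\Big\|\sum_{i\in C_1}R_i\Big\|_q\ge d^{1/q}\beta n_1n_2/n>\alpha n_1n_2,$$

which contradicts Eq. (3). The output is $\pi^*$.

(b) Suppose that $(\rho,\alpha)$ succeeds, and take a minimizer for $Y=0$. Setting its outlier rows to zero does not increase the objective. So there is a minimizer $P^\circ$ with zero outlier rows, and it has partition $\pi^*$.

By symmetry, each row of its residual is constant on clusters, and by Eq. (3) it sums to zero. Write its two values as $n_2z_k$ on $C_1$ and $-n_1z_k$ on $C_2$. On outlier rows, $z_k=0$. Summing Eq. (3) over $C_1$ shows that $z/\alpha$ is an average of subgradients of the $\ell_p$ norm at one nonzero vector. Hence $\|z\|_q=\alpha$. Fix a clean row $k$ with $|z_k|\ge\alpha d^{-1/q}$.

Let $\nu=n_1^2/n$, an integer with $1\le\nu<n_1$. Permute the entries of $X^k-(P^\circ)^k$ so that a set $A\subset C_1$ of $\nu$ positions holds entries from $C_1$, while $C_1\setminus A$ holds entries from $C_2$. Call the result $y$, and let every row of $Y$ equal $y$.

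The vector $\nabla L(y)$ is the same permutation of the residual row. Its sum over $C_1$ is $z_k(\nu n_2-(n_1-\nu)n_1)=0$, so its sum over $C_2$ is also zero. By convexity, $L(y-u)\ge L(y)$ for every $u$ that is constant on clusters.

Among matrices that are constant on clusters, setting the outlier rows to zero therefore does not increase the new objective. It follows that $P^\circ$ minimizes the new objective over these matrices. By success, they include a global minimizer, so $P^\circ$ is one.

Apply Eq. (3) to $P^\circ$ with this $Y$. Since $q<\infty$, a subgradient of the $\ell_p$ norm at a nonzero vector vanishes on the zero coordinates of that vector. Thus $\theta_{ij}^Y=0$ across clusters. Summing the outlier part of Eq. (3) over $A$ gives

$$m^{1/q}\,\nu n_2|z_k|\le\alpha\nu(n_1-\nu)=\alpha\nu\,n_1n_2/n.$$

Since $|z_k|\ge\alpha d^{-1/q}$, we obtain $m/d\le(n_1/n)^q$, which contradicts the hypothesis. □
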